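\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathpazo,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Memoryless Contracts]{The Principal-Agent Problem; Memoryless Contracts under Exponential Utility and Volatility Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 91B43, 91A65, 35K55}
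\keywords{Principal-Agent problem, feedback contracts, volatility control, occupation measures}

\begin{abstract}
We ask what a principal loses by paying a cash-flow that depends only on time and current output, instead of an arbitrary function of the output path. The principal is risk neutral. The agent has exponential utility and unlimited liability, and controls the drift and covariance of a uniformly elliptic diffusion affinely, over compact convex sets and at a strongly convex cost. We prove that the two classes of contracts give the same supremal payoff if output is scalar. The same holds in every dimension if, at each state, the agent can vary the volatility in some direction by a factor of five. If instead this factor stays below a dimensional constant $\rho_d>1$, the values agree exactly when the convex hull of the optimal pay-performance sensitivities has a curl-free selection. A solved example exhibits the transition between the two regimes.
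\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many compensation schemes look only at the present. A fund manager's fee, for instance, is a function of the assets currently under management. The contracts recommended by the theory of incentives are of another kind, since they keep a running account of everything that has happened. This paper studies when such an account is needed.

The setting is the following. A principal (she) hires an agent (he) to manage a noisy output $X$ over a period $[0,T]$. She sees the output but not his actions. She commits to a payment, he chooses the actions that suit him best, and he must be left with at least his reservation value. We call the contract \emph{memoryless} if it pays a cash-flow $s(t,X_t)$. Let $V_0$ be the principal's value over memoryless contracts, and $V$ her value over all functions of the output path. The difference $V-V_0\ge0$ is the value of memory.

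Continuous time contracting begins with Holmstr\"om and Milgrom \cite{HM}. With exponential utility and a stationary technology, they found an optimal contract that is linear in terminal output. Sung \cite{Sung} added a choice of volatility. When the data depend on the state, as in Sch\"attler and Sung \cite{SS}, the optimal payment involves a stochastic integral $\int Z\cdot dX$. Building on Sannikov \cite{San}, Cvitani\'c, Possama\"i and Touzi \cite{CPT17,CPT18} treated volatility control in general by adding a second path-dependent term, $\frac12\int\Gamma:d\langle X\rangle$. The scope of this form of contract has recently been clarified in \cite{CH,CHPT}. Payments depending on terminal output alone are known to be optimal under special structure, such as quadratic costs \cite{CWZ} or scalar Gaussian output \cite{AV}.

The work closest to ours is that of Djehiche and Helgesson \cite[Section 5]{DH}. They pose the problem of finding the best cash-flow $s(t,x)$ under hidden action in the strong formulation. They observe that the agent's response depends on the whole function $s$, so that the principal faces a Fokker--Planck equation with a nonlocal control, and they leave this problem open. It is an instance of the closed-loop memoryless Stackelberg game. For such games, maximum principles were derived in \cite{PC} in the deterministic case, and in \cite{BCS} for strategies that may also depend on the noise. The game with full memory is treated in \cite{HHHP}. These results do not compare $V_0$ with $V$.

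Our goal is to make this comparison for a risk neutral principal and an agent with the preferences of \cite{HM}. Output is a uniformly elliptic diffusion in $\R^d$ with state dependent coefficients. Actions lie in compact convex sets, enter the drift and the covariance affinely, and have a strongly convex cost. There is no limited liability. The answer turns on the \emph{volatility spread} $\rho(t,x)$, which is the largest factor by which the agent can change the volatility of some linear combination of the outputs. Theorem \ref{main} states the following.
\begin{itemize}
\item If $d=1$, then $V_0=V$. In particular, payments on quadratic variation are not needed.
\item If $\rho\ge5$ everywhere, then $V_0=V$ in every dimension.
\item There is $\rho_d>1$, depending only on $d$, such that if $\rho<\rho_d$ everywhere, then $V_0=V$ exactly when the convex hull of the optimal sensitivities $Z$ has a curl-free selection. This case includes pure drift control.
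\end{itemize}
The values are suprema, and $V_0$ need not be attained. Theorem \ref{formula} gives a formula for $V_0$ that is valid for every spread, in the strong as well as the weak formulation, and has no nonlocal dependence on the control.

Compared with \cite{CPT17,CPT18}, where control of volatility is the reason to put more of the path into the contract, we find that enough of it lets the principal dispense with the path. Two constructions are responsible. First, a wage with narrow spikes on a fine grid of output levels counts crossings of the grid, and so measures quadratic variation. This rests on a Lusin type theorem in the spirit of Alberti \cite{Alb} and Francos \cite{Fra}. To reproduce $\int Z\cdot dX$ when $Z$ is not a gradient, one must count crossings with their signs. Our second construction does so with thin moving steps in the agent's value, which he is paid to dodge by adjusting volatility. It uses the anomalous self-similar exponents of the Barenblatt equation \cite{KPV,AT}. For a small spread such dodging is impossible, which we show by a perturbative form of the Krylov--Safonov covering argument \cite{KS,Caf}.

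Section \ref{prelim} contains the two results on occupation measures that drive the paper. Section \ref{problem} formulates the contracting problem and proves the main theorems. In Section \ref{example} we solve an example in which a costly option to add noise, which the optimal contract with memory never uses, raises $V_0$ to $V$. Section \ref{view} describes what remains open, and the appendix holds two technical lemmas.

\section{Preliminaries}\label{prelim}

Fix $T>0$, $x_0\in\R^d$ and $\Lambda\ge1$. Put $Q=[0,T]\times\R^d$ and $Q^\circ=(0,T)\times\R^d$. The operators $\nabla$ and $D^2$ act on $x$, and $a:M=\operatorname{tr}(aM)$. We write $C^\beta$ and $C^{2+\beta}$ for the parabolic H\"older spaces of bounded functions on $Q$. A field $Z:Q\to\R^d$ is \emph{curl-free} if $\partial_{x_i}Z_j=\partial_{x_j}Z_i$ in distributions on $Q^\circ$. Convergence in measure refers to Lebesgue measure on bounded sets.

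Let $\cX$ be the class of It\^o processes
\[
X_t=x_0+\int_0^tb_s\,ds+\int_0^ta_s^{1/2}dW_s,\qquad |b|\le\Lambda,\quad\Lambda^{-1}I\le a\le\Lambda I,
\]
on arbitrary filtered probability spaces satisfying the usual conditions. Define
\[
\mu_X(A)=\E\int_0^T\1_A(t,X_t)\,dt,\qquad\|h\|_*=\sup_{X\in\cX}\int_Q|h|\,d\mu_X.
\]
We use two classical results. For the first see \cite[Chapter 2]{Kr80}, and for the second \cite{Kr87,Wang} and \cite[Chapter XIV]{Lie}.

\begin{theorem}[Krylov]\label{krylov}
We have $\|h\|_*\le C(d,T,\Lambda)\|h\|_{L^{d+1}(Q)}$. The same estimate holds conditionally between a stopping time and the next exit from a bounded cylinder, with a constant depending only on the cylinder and on the bounds that $a$ and $b$ satisfy there. On such a time interval It\^o's formula is valid for functions of class $W^{1,2}_{d+1}$.
\end{theorem}

Thus $\mu_X$ has a density, which we also denote by $\mu_X$. Since $\|\1_{\{|x|\ge L\}}\|_*\to0$ as $L\to\infty$, it follows that
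\begin{equation}\label{meas}
\|h_n\|_*\to0\quad\text{if the $h_n$ are uniformly bounded and tend to $0$ in measure.}
\end{equation}

\begin{theorem}[Evans--Krylov--Safonov]\label{eks}
There is $\beta=\beta(d,\Lambda)\in(0,1)$ with the following property. Let $a^\theta,b^\theta,k^\theta,h^\theta$ be families bounded in $C^\beta$, with $\Lambda^{-1}I\le a^\theta\le\Lambda I$. Then
\[
\partial_t\psi+\sup_\theta\big\{\tfrac12a^\theta:D^2\psi+b^\theta\cdot\nabla\psi+k^\theta\psi+h^\theta\big\}=0,\qquad\psi(T,\cdot)=0,
\]
has a unique solution in $C^{2+\beta}$, and $\|\psi\|_{2+\beta}\le C\sup_\theta\|h^\theta\|_\beta$. The constant depends only on $d,T,\Lambda$ and the $C^\beta$ bounds of $a^\theta,b^\theta,k^\theta$.
\end{theorem}

This $\beta$ is fixed from now on.

Suppose that $H(t,\cdot)$ rises from $0$ to $1$ across a thin strip. For a Brownian motion $Y$, the energy $\E\int|\partial_yH(t,Y_t)|^2dt$ has a positive lower bound independent of $H$. We shall show that the energy can be made arbitrarily small once the volatility of $Y$ can be varied by a factor of five. The proof uses the following barrier.

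\begin{lemma}\label{profile}
Let $\alpha=4.01$. There are $\zeta_1\in(0,3)$ and a positive even function $\Phi\in C^1(\R)$ with the following properties. The function is smooth away from $\pm3$, $\Phi''$ is bounded, and $\Phi,\Phi'$ decay faster than any power. Moreover
\begin{equation}\label{ode}
A\Phi''(\zeta)+\zeta\Phi'(\zeta)+\alpha\Phi(\zeta)\le-|\Phi'(\zeta)|/200,\qquad|\zeta|\ne3,
\end{equation}
for every $A\ge0$ such that $A\ge24$ if $|\zeta|\le\zeta_1$, and $A\le0.98$ if $|\zeta|\ge3$.
\end{lemma}

\begin{proof}
Let $k\in(0,\pi/6)$ solve $3k\tan3k=5$. As $\frac54\tan\frac54<5$, we have $k>5/12$, so $24k^2>4.16$. Put
\[
\Phi(\zeta)=\cos k\zeta\quad(0\le\zeta\le3),\qquad\Phi(\zeta)=c_0(\zeta^3-3\zeta)e^{-\zeta^2/2}\quad(\zeta\ge3),
\]
with $c_0$ chosen for continuity, and extend $\Phi$ evenly. The function $q=-\zeta\Phi'/\Phi$ equals $k\zeta\tan k\zeta$ on the first interval and $\zeta^2-3-6/(\zeta^2-3)$ on the second. Both expressions are increasing and equal $5$ at $\zeta=3$, so $\Phi\in C^1$. Define $\zeta_1$ by $q(\zeta_1)=4.5$.

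For $|\zeta|<3$ the left side of \eqref{ode} is $(\alpha-Ak^2-q)\Phi\le-0.15\,\Phi$, while $|\Phi'|\le\frac53\Phi$. For $|\zeta|>3$ we have $\Phi''+\zeta\Phi'+4\Phi=0$ and $q\ge5$. Hence $\Phi''=(q-4)\Phi\ge\Phi$ and $|\Phi'|\le q\Phi/3\le\frac53\Phi''$. The left side of \eqref{ode} is then $(A-1)\Phi''+0.01\,\Phi\le-0.01\,\Phi''$. In both cases \eqref{ode} follows.
\end{proof}

\begin{theorem}[Steps of Small Energy]\label{wall}
Let $O\subset Q^\circ$ be open, $K\subset O$ compact, $\nu\in\R^d\setminus\{0\}$ and $\delta,\eta>0$. There are disjoint compact sets $F_+,F_-\subset\R\times[0,\delta]$ and a smooth function $H:[0,T]\times\R\to[0,1]$, equal to $0$ for $y\le0$ and to $1$ for $y\ge\delta$, with the following property.

Let $X\in\cX$, $y_*\in\R$ and $Y=\nu\cdot X-y_*$. Suppose that, whenever $(t,X_t)\in O$,
\begin{equation}\label{rule}
\nu^\top a_t\nu\ge24\ \text{ if }(t,Y_t)\in F_+,\qquad\nu^\top a_t\nu\le0.98\ \text{ if }(t,Y_t)\in F_-.
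\end{equation}
Then
\[
\E\int_0^T\1_K(t,X_t)\,|\partial_yH(t,Y_t)|^2dt\le\eta.
\]
\end{theorem}

\begin{proof}
The step will visit $m^2$ positions cyclically, and \eqref{rule} will clear each position just before the step arrives. Below, $m$ is a large integer, and constants do not depend on $m$, $X$ or $y_*$.

\emph{Construction.} Put $h=\delta/(3m^2)$ and $r=h/m$. For integers $0\le i\le T/r^2$ let $t_i=ir^2$, $y_i=\big(3(i\bmod m^2)+1\big)h$, and
\begin{align*}
S_i&=[t_i-r^2,\,t_i+2r^2]\times[y_i-r,\,y_i+r],\\
B_i&=[t_i-h^2/2,\,t_i+2r^2]\times[y_i-h,\,y_i+h].
\end{align*}
The boxes $B_i$ are pairwise disjoint. Indeed, distinct centres $y_i$ are at least $3h$ apart. Two boxes with the same centre are shifted in time by a multiple of $m^2r^2=h^2$, which exceeds their duration. On $B_i$ put
\[
\tau=t_i+3r^2-t\in[r^2,h^2],\qquad\zeta=(y-y_i)/\sqrt\tau.
\]
Let $F_+$ and $F_-$ be the parts of $\bigcup_iB_i$ where $|\zeta|\le\zeta_1$ and $|\zeta|\ge3$ respectively.

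Take a smooth partition of unity $(\omega_i)$ on $[0,T]$ subordinate to the intervals $(t_i-r^2,t_i+2r^2)$. Take a smooth $H_0:\R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define
\[
H(t,y)=\sum_i\omega_i(t)H_0\big((y-y_i)/r\big).
\]
Then $|\partial_yH|^2\le Cr^{-2}\sum_i\1_{S_i}$, and each $S_i$ lasts $3r^2$. So the energy is at most $C\sum_i\Prob(A_i)$, where $A_i$ is the event that $(t,X_t)\in K$ and $(t,Y_t)\in S_i$ for some $t$. For large $m$, the event $A_i$ is empty unless the time interval of $B_i$ lies in $(0,T)$. We consider only such $i$.

\emph{One box.} Let $\Psi=\tau^{-\alpha/2}\Phi(\zeta)$. The drift of $\Psi(t,Y_t)$ is
\[
\tfrac12\tau^{-1-\alpha/2}\big(\nu^\top a_t\nu\,\Phi''+\zeta\Phi'+\alpha\Phi+2\sqrt\tau\,(\nu\cdot b_t)\Phi'\big).
\]
Once $2h|\nu|\Lambda\le1/200$, Lemma \ref{profile} and \eqref{rule} show that this is nonpositive when $(t,Y_t)\in B_i$ and $(t,X_t)\in O$.

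Fix a smooth function $\chi_0:\R^2\to[0,1]$ with bounded derivatives, supported in $\{s>-\frac12,\ |y|<1\}$ and equal to $1$ on $\{s\ge-\frac14,\ |y|\le\frac12\}$. Put $\chi=\chi_0\big((t-t_i)/h^2,(y-y_i)/h\big)$. Where the derivatives of $\chi$ do not vanish, either $\tau\ge h^2/4$ or $|y-y_i|\ge h/2$. By the decay of $\Phi$ and $\Phi'$, we have $\Psi\le Ch^{-\alpha}$ and $|\partial_y\Psi|\le Ch^{-\alpha-1}$ there. Hence, while $(t,X_t)\in O$, the drift of $(\chi\Psi)(t,Y_t)$ is at most $Ch^{-\alpha-2}\1_{B_i}(t,Y_t)$. Also $\chi\Psi$ is nonnegative, vanishes at time $t_i-h^2/2$, and is at least $cr^{-\alpha}$ on $S_i$.

Let $\sigma_i$ be the hitting time of $S_i$ by $(t,Y_t)$. Let $\vartheta_i$ be the first time $t\ge t_i-h^2/2$ at which $(t,X_t)\notin O$. It\^o's formula (Theorem \ref{krylov}) from $t_i-h^2/2$ to $\sigma_i\wedge\vartheta_i\wedge(t_i+2r^2)$ gives
\[
\Prob(\sigma_i<\vartheta_i)\le Cm^{-\alpha}h^{-2}\,\E\int_0^T\1_{B_i}(t,Y_t)\,dt.
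\]

\emph{Summation.} Since the boxes are disjoint,
\[
\sum_i\Prob(\sigma_i<\vartheta_i)\le CTm^{-\alpha}h^{-2}\le Cm^{4-\alpha}.
\]
On $A_i\setminus\{\sigma_i<\vartheta_i\}$ the process $(t,X_t)$ travels from the complement of $O$ to $K$ during the time interval of $B_i$. By the exponential martingale inequality, this has probability at most $Ce^{-c/h^2}$. There are at most $Cm^6$ indices, so the energy is at most $C(m^{4-\alpha}+m^6e^{-cm^4})$. This tends to zero because $\alpha>4$.
\end{proof}

The next theorem goes in the opposite direction. Some restriction on the range of $a$ is necessary by Theorem \ref{wall}; see also \cite{Kr12} for the deterioration of lower bounds on occupation times as the ellipticity ratio grows.

\begin{theorem}[Occupation Densities for a Small Spread]\label{lower}
There is $\epsilon_d\in(0,\frac12)$, depending only on $d$, with the following property. Let $O$ be a neighbourhood of $p\in Q^\circ$ and let $\bar a$ be a positive definite matrix. There are a neighbourhood $B$ of $p$ and a constant $C$ such that $\int_B\mu_X^{-1}\,dt\,dx\le C$ for every $X\in\cX$ satisfying
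\[
(1-\epsilon_d)\bar a\le a_t\le(1+\epsilon_d)\bar a\quad\text{whenever }(t,X_t)\in O.
\]
\end{theorem}

\begin{proof}
After a linear change of the space variable, which changes $\Lambda$, we may assume $\bar a=I$. Shrink $O$ to a ball around $p$ with $\overline O\subset Q^\circ$ and $|O|\le1$. Let $B$ be the concentric ball of half the radius, and write $\mu=\mu_X$. It suffices to prove
\begin{equation}\label{power}
\mu(A)\ge c|A|^{3/2}\quad\text{for all Borel sets }A\subset B.
\end{equation}
Indeed, $A=B\cap\{\mu<\lambda\}$ then has measure at most $(\lambda/c)^2$, which bounds $\int_B\mu^{-1}$.

\emph{One cube.} For a dyadic parabolic cube $S=(t,t+l^2)\times(x+(0,l)^d)$ put
\[
S^-=S-(2l^2,0),\qquad\hat S=(t-3l^2,t+l^2)\times\{x':|x'-x|<2dl\}.
\]
We claim that there is $c_d>0$ such that for each $\theta\in(0,1)$ one can find $\epsilon=\epsilon(d,\theta)\in(0,\frac12)$ with the following property. If $\epsilon_d\le\epsilon$, $\Lambda l\le\epsilon$ and $\hat S\subset O$, then
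\begin{equation}\label{cube}
|A\cap S|\ge\theta|S|\quad\Longrightarrow\quad\mu(A\cap S)\ge c_d\,\theta\,\mu(S^-).
\end{equation}
By parabolic scaling we may take $l=1$, and the drift is then bounded by $\epsilon$. Let $\psi$ solve $\partial_t\psi+\frac12\Delta\psi=-\1_{A\cap S}$ in $\hat S$, with zero lateral and terminal data. Its $W^{1,2}_{d+1}$ norm is bounded by a dimensional constant. Positivity of the Dirichlet heat kernel gives $\psi\ge2c_d\theta$ on $\overline{S^-}$. Let $\sigma$ be the hitting time of $\overline{S^-}$. Applying Theorem \ref{krylov} to $\psi$ from $\sigma$ until the exit from $\hat S$, we get
\[
\mu(A\cap S)\ge(2c_d\theta-C_d\,\epsilon)\,\Prob(\sigma<\infty).
\]
Since $\mu(S^-)\le\Prob(\sigma<\infty)$, the claim follows.

Now fix $\theta$ so small that $\Theta=(5\cdot2^{d+2}\theta)^{-1}$ satisfies $\Theta\ge2$ and $\Theta^{3/2}\ge(c_d\theta)^{-1}$. Put $\epsilon_d=\epsilon(d,\theta)$.

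\emph{Iteration.} Let $l_0\le\epsilon_d/\Lambda$ be a small dyadic length, and let $A_0=A$ have positive measure. At stage $k$, stop if some dyadic cube $S$ of side $l_0$ has $|A_k\cap S|\ge\theta|S|$. Otherwise let $S_j$ be the maximal dyadic cubes of side less than $l_0$ with this property, and put $A_{k+1}=\bigcup_jS_j^-$.

The cubes $S_j$ are disjoint and cover almost all of $A_k$. By maximality, $|A_k\cap S_j|\le2^{d+2}\theta|S_j|$. On each line parallel to the time axis, the section of $S_j$ lies in the concentric fivefold dilation of the section of $S_j^-$. Dilating each interval of a family by five multiplies the measure of the union by at most five. Hence $\sum_j|S_j|\le5|A_{k+1}|$. Together with \eqref{cube}, this gives
\begin{equation}\label{grow}
|A_{k+1}|\ge\Theta|A_k|,\qquad\mu(A_{k+1})\le\Theta^{3/2}\mu(A_k),
\end{equation}
provided that all the cylinders $\hat S_j$ lie in $O$.

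We check this proviso by induction. If it holds before stage $k$, then $|A_k|\le1$, so $|A_i|\le2^{i-k}$ for $i\le k$. A cube used at stage $i$ meets $A_i$ and has volume at most $|A_i|/\theta$. Therefore the cylinders of stage $k$, including that of a final cube, lie within distance
\[
C_d\sum_{n\ge0}\min\big\{l_0,\,(2^{-n}/\theta)^{1/(d+2)}\big\}
\]
of $B$. This sum tends to zero with $l_0$. We fix $l_0$, independently of $A$ and $X$, so that it is less than the radius of $B$.

By \eqref{grow} the construction stops at some stage $k$, with a cube $S$ of side $l_0$, and
\[
\frac{\mu(A)}{|A|^{3/2}}\ge\frac{\mu(A_k)}{|A_k|^{3/2}}\ge\mu(A_k)\ge c_d\theta\,\mu(S^-).
\]

\emph{The last cube.} Let $g(t)$ move linearly from $x_0$ to the spatial centre of $S^-$, arrive at the earliest time of $\overline O$, and then stay there. Its speed is bounded uniformly in $S$. Put $q=(l_0^2/4-|x-g(t)|^2)_+$. The drift of $e^{Nt}q(t,X_t)^3$ is at least $e^{Nt}q\,(Nq^2-Cq+3l_0^2/\Lambda)$, which is nonnegative for a large constant $N$. Hence $\Prob(|X_t-g(t)|<l_0/2)\ge e^{-NT}$ for all $t$. It follows that $\mu(S^-)\ge l_0^2e^{-NT}$, which proves \eqref{power}.
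\end{proof}

\begin{remark}\label{support}
The last step uses only that $X\in\cX$. It shows that $\mu_X$ charges every nonempty open subset of $Q$.
\end{remark}

\section{The Problem}\label{problem}

The agent's action is a pair $e=(u,v)\in E=E_1\times E_2$. The component $u$ affects only the drift, while $v$ also affects the volatility. Output follows
\begin{equation}\label{sde}
dX_t=b(t,X_t,e_t)\,dt+\sigma(t,X_t,v_t)\,dW_t,\qquad X_0=x_0,\qquad\sigma=a^{1/2}.
\end{equation}
The agent bears a cost $c(t,x,e)$, and the principal earns $f(t,x)$ per unit time and $\ell(x)$ at the end. We assume the following throughout.
\begin{description}
\item[(PA1)] The sets $E_1,E_2$ are nonempty compact convex subsets of Euclidean spaces, possibly of dimension zero. We have $b=b_0+b_1u+b_2v$ and $a=a_0+a_1v$, with coefficients that are bounded and Lipschitz on $Q$. On $Q\times E$, $|b|\le\Lambda$ and $\Lambda^{-1}I\le a\le\Lambda I$. The linear map $a_1(t,x)$ into the symmetric matrices satisfies $|a_1v|\ge|v|/\Lambda$ for all vectors $v$.
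\item[(PA2)] The cost $c$ is differentiable in $e$ near $E$, and $c,\nabla_ec$ are bounded and Lipschitz on $Q\times E$. It is strongly convex in $e$, uniformly in $(t,x)$.
\item[(PA3)] The function $f$ is bounded and Lipschitz, and $\ell\in C^3(\R^d)$ has bounded derivatives of orders one to three.
\end{description}

A \emph{response} is a weak solution of \eqref{sde}, with $e$ progressively measurable, on any filtered probability space satisfying the usual conditions. Its output belongs to $\cX$. In the \emph{strong formulation} the Brownian motion is fixed and $e$ is adapted to its augmented filtration.

\begin{definition}
A \emph{contract} is a Borel function $\xi:C([0,T];\R^d)\to\R$. It is \emph{memoryless} if $\xi(X)=\int_0^Ts(t,X_t)\,dt$ for a bounded Lipschitz function $s:Q\to\R$.
\end{definition}

Fix a risk aversion $\gamma>0$ and a reservation value $R\in\R$.

\medskip\noindent\textbf{The Agent's problem:} Given $\xi$, maximize over all responses the certainty equivalent
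\[
\cJ_A=-\frac1\gamma\log\E\exp\Big(-\gamma\Big[\xi(X)-\int_0^Tc(t,X_t,e_t)\,dt\Big]\Big).
\]

\noindent\textbf{The Principal's problem:} Maximize
\[
\cJ_P=\E\Big[\ell(X_T)+\int_0^Tf(t,X_t)\,dt-\xi(X)\Big]
\]
over pairs consisting of a contract and an optimal response to it with $\cJ_A\ge R$.

\medskip The constraint makes $\xi^-$ integrable, so $\cJ_P\in[-\infty,\infty)$. Let $V$ be the supremum over all contracts and $V_0$ the supremum over memoryless ones.

\subsection{Hidden Action with full memory}

We first compute $V$. In substance the result is that of \cite{CPT18,CH}. We include a proof because our contracts are subject to no integrability condition, and because we need an exact expression for the loss of a suboptimal contract.

Write $\cL^e=\frac12a:D^2+b\cdot\nabla$. The agent's Hamiltonian is
\[
\cH_A(t,x,z,\Gamma,e)=b\cdot z+\tfrac12a:\Gamma-\tfrac\gamma2z^\top az-c.
\]
It is strongly concave in $e$. It therefore has a unique maximizer $\hat e=(\hat u,\hat v)$, which is Lipschitz in $(t,x,z,\Gamma)$ for bounded $(z,\Gamma)$. Let $e^*(t,x,z,v)=(u^*,v)$, where $u^*$ maximizes $b\cdot z-c$ for the given $v$. The map $e^*$ is Lipschitz in $(z,v)$, and Lipschitz in $(t,x)$ with constant $C(1+|z|)$. Clearly $\hat e=e^*(t,x,z,\hat v)$.

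Conversely, every $v$ can be induced. Put
\[
\Gamma^*(t,x,z,v)=\gamma zz^\top+2a_1(a_1^*a_1)^{-1}\big(\nabla_vc(t,x,e^*)-b_2^\top z\big),
\]
where $a_1^*$ is the adjoint of $a_1$. With $\Gamma=\Gamma^*$ the gradient $\nabla_v\cH_A$ vanishes at $e^*$, so concavity gives
\begin{equation}\label{induce}
\hat e\big(t,x,z,\Gamma^*(t,x,z,v)\big)=e^*(t,x,z,v).
\end{equation}

The principal's Hamiltonian is
\[
\cH_P(t,x,p,M,z,v)=b(t,x,e^*)\cdot p+\tfrac12a:M+f-c(t,x,e^*)-\tfrac\gamma2z^\top az,
\]
with $e^*=e^*(t,x,z,v)$ and $a=a(t,x,v)$. By Lemma \ref{hjbexist} there is a function $w$ with $w-\ell\in C^{2+\beta}$ and
\begin{equation}\label{hjb}
\partial_tw+\sup_{z\in\R^d,\,v\in E_2}\cH_P(t,x,\nabla w,D^2w,z,v)=0,\qquad w(T,\cdot)=\ell.
\end{equation}
Fix such a function, and define
\[
G(t,x,z,v)=-\partial_tw-\cH_P(t,x,\nabla w,D^2w,z,v),\qquad\bar G(t,x,z)=\min_{v\in E_2}G(t,x,z,v).
\]
Both functions are continuous and nonnegative, and
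\begin{equation}\label{coercive}
|z|^2/C-C\le G\le C(1+|z|^2).
\end{equation}
The set of \emph{optimal sensitivities}
\[
\cZ(t,x)=\{z:\bar G(t,x,z)=0\}
\]
is nonempty, compact and bounded uniformly in $(t,x)$. It has a closed graph, and hence a Borel selection.

Consider a response with $e_t=e^*(t,X_t,Z_t,v_t)$ for some square integrable process $Z$. It\^o's formula for $w$ gives
\begin{equation}\label{ito}
\E\Big[\ell(X_T)+\int_0^T\big(f-c-\tfrac\gamma2Z^\top aZ\big)dt\Big]=w(0,x_0)-\E\int_0^TG(t,X_t,Z_t,v_t)\,dt.
\end{equation}

\begin{definition}
A \emph{policy} is a map $\pi=(Z,v):Q\to\R^d\times E_2$ of class $C^\beta$. It is \emph{curl-free} if $Z$ is. A response \emph{follows} $\pi$ if $e_t=e^\pi(t,X_t)$ almost everywhere, where $e^\pi=e^*(\cdot,\pi)$. The \emph{loss} of $\pi$ is
\[
\cD(\pi)=\E\int_0^TG\big(t,X_t,\pi(t,X_t)\big)\,dt,
\]
computed along such a response.
\end{definition}

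A response following $\pi$ exists and its output is unique in law, because the coefficients are bounded, continuous and uniformly elliptic.

\begin{lemma}\label{verify}
Let $y\in\R$, let $Z$ and $\Gamma$ be vector and symmetric matrix fields in $C^\beta$, and put
\begin{equation}\label{cpt}
\xi=y+\int_0^TZ\cdot dX+\frac12\int_0^T\Gamma:d\langle X\rangle-\int_0^T\max_{e\in E}\cH_A(t,X_t,Z,\Gamma,e)\,dt,
\end{equation}
with $Z,\Gamma$ evaluated at $(t,X_t)$. The optimal responses to $\xi$ are exactly those that follow $\pi=(Z,\hat v(\cdot,Z,\Gamma))$. They give $\cJ_A=y$ and $\cJ_P=w(0,x_0)-y-\cD(\pi)$.
\end{lemma}

\begin{proof}
The integrands are continuous, so by \cite{Kar} a single Borel function of the path represents $\xi$ under every response. For any response let $k_t=\max_e\cH_A-\cH_A(e_t)\ge0$. Then
\[
\xi-\int_0^Tc\,dt=y+\int_0^TZ^\top\sigma\,dW+\frac\gamma2\int_0^TZ^\top aZ\,dt-\int_0^Tk\,dt.
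\]
Writing $\mathcal E$ for the stochastic exponential, we get
\[
e^{-\gamma\cJ_A}=e^{-\gamma y}\,\E\Big[\mathcal E\Big(-\gamma\int Z^\top\sigma\,dW\Big)_T\,e^{\gamma\int_0^Tk\,dt}\Big].
\]
Since $Z$ is bounded, $\cJ_A\le y$, with equality exactly when $k=0$ almost everywhere. The formula for $\cJ_P$ follows from \eqref{ito}.
\end{proof}

\begin{lemma}\label{stable}
\emph{(a)} Let $\pi=(Z,v)$ and $\pi_n=(Z_n,v_n)$ be policies, and let $X^n$ be the output under $\pi_n$. If
\[
\E\int_0^T\big(|Z_n-Z|^2+|v_n-v|\big)(t,X^n_t)\,dt\to0,
\]
then $\cD(\pi_n)\to\cD(\pi)$.

\emph{(b)} Let $Z$ be a bounded Borel field, extended by zero outside $Q$, and let $Z_n$ be its mollifications. There are policies $\pi_n=(Z_n,v_n)$ with $\limsup_n\cD(\pi_n)\le\|\bar G(\cdot,Z)\|_*$. They are curl-free if $Z$ is.
\end{lemma}

\begin{proof}
(a) Let $\psi\in C^{2+\beta}$ solve $\partial_t\psi+\cL^{e^\pi}\psi+G(\cdot,\pi)=0$ with $\psi(T,\cdot)=0$. By It\^o's formula $\cD(\pi)=\psi(0,x_0)$, and
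\[
\cD(\pi_n)-\cD(\pi)=\E\int_0^T\Big[G(\cdot,\pi_n)-G(\cdot,\pi)+\big(\cL^{e^{\pi_n}}-\cL^{e^\pi}\big)\psi\Big](t,X^n_t)\,dt.
\]
The integrand is bounded in absolute value by $C_\pi(|Z_n-Z|+|Z_n-Z|^2+|v_n-v|)$.

(b) Choose a Borel function $v$ with $G(\cdot,Z,v)=\bar G(\cdot,Z)$. Extend it by a constant in $E_2$, and mollify it. The resulting $v_n$ take values in the convex set $E_2$. Then $G(\cdot,\pi_n)\to\bar G(\cdot,Z)$ boundedly and almost everywhere, so \eqref{meas} applies.
\end{proof}

\begin{theorem}\label{full}
Under (PA1)--(PA3), $V=w(0,x_0)-R$.
\end{theorem}

\begin{proof}
Lemma \ref{stable}(b), applied to a Borel selection of $\cZ$, gives policies $\pi$ of arbitrarily small loss. By \eqref{induce}, Lemma \ref{verify} with $y=R$ and $\Gamma=\Gamma^*(\cdot,\pi)$ implements them. Hence $V\ge w(0,x_0)-R$.

For the converse, take a contract and an optimal response with $\cJ_A\ge R$. We may assume that $\xi(X)$ is integrable. Let $D$ be the positive martingale with
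\[
D_T=\exp\Big(-\gamma\Big[\xi-\int_0^Tc\,dt-\cJ_A\Big]\Big),\qquad\E D_T=1.
\]
Project the continuous martingale part of its stochastic logarithm on $W$. This gives $D=\mathcal E(-\gamma\int Z^\top\sigma\,dW)D'$, where $\int_0^T|Z|^2dt<\infty$ almost surely and $D'$ is a positive local martingale with $[D',W]=0$ and $\E D'_0=1$. Let $\tau_n$ be the first time at which $\int_0^t|Z|^2ds=n$, or $T$ if there is none. Jensen's inequality, used twice, gives
\[
\E\log D_T\le\E\log D_{\tau_n}\le-\frac{\gamma^2}2\,\E\int_0^{\tau_n}Z^\top aZ\,dt.
\]
Thus $Z$ is square integrable, and
\begin{equation}\label{premium}
\E\,\xi\ge R+\E\int_0^T\big(c+\tfrac\gamma2Z^\top aZ\big)dt.
\end{equation}

Next let $e'_t=e^*(t,X_t,Z_t,v_t)$, and let $\Delta b$ and $\Delta c$ be the changes in drift and cost when $e$ is replaced by $e'$. Then $k=Z\cdot\Delta b-\Delta c\ge0$, with equality only where $e'=e$. Put $L=\mathcal E(\int\sigma^{-1}\Delta b\cdot dW)$. Under $L_T\,d\Prob$ the pair $(X,e')$ is a response, so optimality of $e$ gives
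\[
\E\big[L_TD_T\,e^{\gamma\int_0^T\Delta c\,dt}\big]\ge1.
\]
On the other hand, $L_tD_t\exp(\gamma\int_0^t(\Delta c+k)\,ds)$ is a positive local martingale, so its mean at time $T$ is at most one. Hence $k=0$, that is, $e=e'$ almost everywhere. Now \eqref{ito} and \eqref{premium} give $\cJ_P\le w(0,x_0)-R$.
\end{proof}

\subsection{Hidden Action with memoryless contracts}

As we are about to see, a memoryless contract is a contract \eqref{cpt} with $Z=\nabla\phi$ and $\Gamma=D^2\phi$, where $\phi$ is the agent's value function. The next theorem says that the restriction on $\Gamma$ costs nothing.

\begin{theorem}[The Memoryless Value]\label{formula}
Under (PA1)--(PA3),
\[
V-V_0=\inf\{\cD(\pi):\pi\text{ is a curl-free policy}\}.
\]
The value $V_0$ is the same in the strong formulation, and it is approached by contracts whose optimal response is a Lipschitz feedback.
\end{theorem}

\begin{proof}
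Let $s$ be bounded and Lipschitz. By Theorem \ref{eks}, applied to $\varphi+1$, the equation
\[
\partial_t\varphi+\max_e\{\cL^e\varphi-\gamma(s-c)\varphi\}=0,\qquad\varphi(T,\cdot)=-1,
\]
has a solution in $C^{2+\beta}$. By the maximum principle $\varphi\le-e^{-CT}$. So $\phi=-\gamma^{-1}\log(-\varphi)$ belongs to $C^{2+\beta}$ and solves
\begin{equation}\label{agent}
s=-\partial_t\phi-\max_e\cH_A(t,x,\nabla\phi,D^2\phi,e),\qquad\phi(T,\cdot)=0.
\end{equation}
By It\^o's formula, $\int_0^Ts\,dt$ equals \eqref{cpt} with $(y,Z,\Gamma)=(\phi(0,x_0),\nabla\phi,D^2\phi)$. By Lemma \ref{verify} the agent obtains $\phi(0,x_0)$ and follows the curl-free policy
\[
\pi_\phi=\big(\nabla\phi,\ \hat v(\cdot,\nabla\phi,D^2\phi)\big).
\]
If $\phi(0,x_0)\ge R$, then $\cJ_P\le V-\cD(\pi_\phi)$. This proves that $V-V_0$ is at least the infimum.

Conversely, let $\pi=(Z,v)$ be a curl-free policy. Lemma \ref{lusin} gives $\phi_n\in C_c^\infty(Q^\circ)$ with uniformly bounded gradients such that $\nabla\phi_n\to Z$ and $D^2\phi_n\to\Gamma^*(\cdot,\pi)$ in measure. By \eqref{induce}, $\pi_{\phi_n}\to\pi$ boundedly and in measure. Hence $\cD(\pi_{\phi_n})\to\cD(\pi)$ by \eqref{meas} and Lemma \ref{stable}(a). Define $s_n$ by \eqref{agent} with $\phi=\phi_n+R(1-t/T)$. This cash-flow is bounded and Lipschitz. It gives $R$ to the agent and $V-\cD(\pi_{\phi_n})$ to the principal.

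The optimal feedback for $s_n$ is Lipschitz, so it generates a strong solution. For a general $s$, uniform Lipschitz approximations of the optimal feedback show that the agent's supremum over strong responses is still $\phi(0,x_0)$. A response that is optimal in the strong formulation is therefore optimal among all responses. Hence the two formulations have the same $V_0$.
\end{proof}

\subsection{The value of memory}

It remains to decide when the curl constraint is costly. Define the \emph{volatility spread} by
\[
\rho(t,x)=\max_{\nu\ne0,\ v,v'\in E_2}\Big(\frac{\nu^\top a(t,x,v)\nu}{\nu^\top a(t,x,v')\nu}\Big)^{1/2}.
\]
Put $\rho_d=\sqrt{1+\epsilon_d}$, with $\epsilon_d$ from Theorem \ref{lower}, and consider the condition
\begin{description}
\item[(C)] There is a curl-free field $Z$ with $Z(t,x)\in\conv\cZ(t,x)$ for almost every $(t,x)$.
\end{description}
When the optimal sensitivity $Z^*(t,x)$ is unique, (C) says that $Z^*$ is curl-free.

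\begin{theorem}[The Value of Memory]\label{main}
Assume (PA1)--(PA3).
\begin{enumerate}
\item[(i)] If (C) holds, then $V_0=V$. In particular, $V_0=V$ whenever $d=1$.
\item[(ii)] If $\rho\ge5$ on $Q^\circ$, then $V_0=V$, whether or not (C) holds.
\item[(iii)] If $\rho<\rho_d$ on $Q^\circ$, then $V_0=V$ if and only if (C) holds.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
If $d=1$ every field is curl-free, so (C) holds. In general, by Theorem \ref{formula} and Lemma \ref{stable}(b), it suffices to find bounded Borel curl-free fields $Z'$ with $\|\bar G(\cdot,Z')\|_*$ arbitrarily small. We use the scalar relaxation formula \cite[Chapter 6]{Dac}: the convex envelope of a continuous function $h\ge0$ on $\R^d$ is
\[
z\mapsto\inf\Big\{\int_{(0,1)^d}h(z+\nabla\psi(y))\,dy:\psi\in C_c^\infty((0,1)^d)\Big\}.
\]

Given $\eta>0$, choose $L$ with $\|\1_{\{|x|\ge L\}}\|_*\le\eta$. Put $Q_L=Q^\circ\cap\{|x|<L\}$ and $\eta'=\eta^{d+1}/|Q_L|$. Let $\mathcal O$ be the set of $(p,z)\in Q_L\times\R^d$ for which some $\psi$ as above satisfies
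\[
\int_{(0,1)^d}\bar G(p,z+\nabla\psi(y))^{d+1}dy<\eta'.
\]
This set is open, and it contains every $(p,z)$ with $z\in\conv\cZ(p)$.

Let $Z$ be as in (C). Its mollifications $Z_n$ are curl-free and uniformly bounded, and they converge almost everywhere. For large $n$, the open set $A=\{p:(p,Z_n(p))\in\mathcal O\}$ therefore satisfies $|Q_L\setminus A|<\eta^{d+1}$. Let $p\in A$, and let $S\subset A$ be a Euclidean cube centred at $p$, with spatial section $\bar x+(0,l)^d$. Put $\psi_S(x)=l\psi((x-\bar x)/l)$, with the $\psi$ belonging to $(p,Z_n(p))$. By continuity, for all small $l$,
\[
\int_S\bar G(\cdot,Z_n+\nabla\psi_S)^{d+1}<\eta'|S|.
\]
By Vitali's theorem, finitely many disjoint cubes of this kind cover $Q_L$ up to measure $\eta^{d+1}$. The field $Z'=Z_n+\sum_S\1_S\nabla\psi_S$ is bounded and curl-free. Outside the cubes, $\bar G(\cdot,Z')$ is bounded independently of $\eta$. Theorem \ref{krylov} gives $\|\bar G(\cdot,Z')\|_*\le C\eta$.
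\end{proof}

\begin{proof}[Proof of (ii)]
Call a field $g\nu$ \emph{elementary} if $\nu\in\R^d\setminus\{0\}$ and $g\in C_c^\infty(O)$ for an open set $O\subset Q^\circ$ on which, for some $v_\pm\in E_2$,
\begin{equation}\label{elem}
\nu^\top a(\cdot,v_+)\nu>24,\qquad\nu^\top a(\cdot,v_-)\nu<0.98.
\end{equation}
At any point of $Q^\circ$ we can choose $v_\pm$ and scale $\nu$ so that the second quantity is $0.97$ and the first is at least $24.25$. Then \eqref{elem} holds near that point for all vectors near $\nu$, and hence for a basis of $\R^d$. By a partition of unity, every field in $C_c^\infty(Q^\circ;\R^d)$ is a finite sum of elementary fields.

We claim that an elementary field can be exchanged for a gradient at arbitrarily small cost. More precisely, let $\pi=(Z,v)$ be a policy and let $g\nu$ be elementary. Then there are $\phi_\varepsilon\in C_c^\infty(Q^\circ)$ and policies
\begin{equation}\label{exchange}
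\pi_\varepsilon=(Z-g\nu+\nabla\phi_\varepsilon,\ v_\varepsilon)\quad\text{with}\quad\cD(\pi_\varepsilon)\to\cD(\pi)\text{ as }\varepsilon\to0.
\end{equation}

Let $\varepsilon<1/4$ and $K=\supp g$, and choose an integer $J$ with $|\nu\cdot x|<J\varepsilon$ on $K$. Take $F_\pm$ and $H$ from Theorem \ref{wall} with $\delta=\varepsilon^2$ and $\eta=1/(2J+1)$. Define the moving sawtooth
\[
\chi(t,y)=y+J\varepsilon-\varepsilon\sum_{|j|\le J}H(t,y-j\varepsilon),\qquad\phi_\varepsilon(t,x)=g(t,x)\,\chi(t,\nu\cdot x).
\]
For $j\varepsilon\le y<(j+1)\varepsilon$ and $|j|\le J$ we have $\chi=y-j\varepsilon-\varepsilon H(t,y-j\varepsilon)$. So $|\chi(t,\nu\cdot x)|\le\varepsilon$ on $K$. Moreover
\begin{equation}\label{error}
\nabla\phi_\varepsilon-g\nu=\chi\nabla g-\varepsilon g\nu\sum_{|j|\le J}\partial_yH(t,\nu\cdot x-j\varepsilon),
\end{equation}
and the terms of the sum have disjoint supports.

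Choose $\omega_\pm\in C_c^\infty(\R^2;[0,1])$ with disjoint supports, such that $\omega_\pm=1$ on $F_\pm+(0,j\varepsilon)$ for $|j|\le J$, and $\omega_\pm(t,y)=0$ when $\operatorname{dist}(y,\varepsilon\mathbb Z)>2\varepsilon^2$. Evaluating these functions at $(t,\nu\cdot x)$, put
\[
v_\varepsilon=(1-\omega_+-\omega_-)v+\omega_+v_++\omega_-v_-.
\]
Then $\pi_\varepsilon$ is a policy. Also $v_\varepsilon\to v$ in measure, so $\|v_\varepsilon-v\|_*\to0$ by \eqref{meas}. By \eqref{elem}, the output $X^\varepsilon$ under $\pi_\varepsilon$ satisfies \eqref{rule} for each $y_*=j\varepsilon$ with $|j|\le J$. Theorem \ref{wall} and \eqref{error} give
\[
\E\int_0^T|\nabla\phi_\varepsilon-g\nu|^2(t,X_t^\varepsilon)\,dt\le C\varepsilon^2\big(1+(2J+1)\eta\big)=2C\varepsilon^2,
\]
where $C$ depends only on $T$, $g$ and $\nu$. Lemma \ref{stable}(a) now proves \eqref{exchange}.

To finish, take a Borel selection of $\cZ$ and set it to zero outside a large compact subset of $Q^\circ$. By \eqref{meas} and Lemma \ref{stable}(b), this yields policies $(Z,v)$ of arbitrarily small loss with $Z\in C_c^\infty(Q^\circ;\R^d)$. Write $Z$ as a finite sum of elementary fields and apply \eqref{exchange} to them one after another. The last policy obtained is curl-free, and its loss is arbitrarily small. Theorem \ref{formula} gives $V_0=V$.
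\end{proof}

\begin{proof}[Proof of (iii)]
Sufficiency is part (i). Suppose that $V_0=V$. By Theorem \ref{formula} there are curl-free policies $\pi_n=(Z_n,v_n)$ with $\cD(\pi_n)\to0$. Let $\mu_n$ be the occupation density of the output under $\pi_n$.

Fix $p\in Q^\circ$ and $v_0\in E_2$, and put $\bar a=a(p,v_0)$. Since $\rho(p)^2<1+\epsilon_d$, continuity shows that every response satisfies the hypothesis of Theorem \ref{lower} in a fixed neighbourhood of $p$. With $B$ from that theorem, the Cauchy--Schwarz inequality gives
\[
\int_B\bar G(\cdot,Z_n)^{1/2}\le\Big(\int_BG(\cdot,\pi_n)\,\mu_n\Big)^{1/2}\Big(\int_B\mu_n^{-1}\Big)^{1/2}\le C\,\cD(\pi_n)^{1/2}\to0.
\]
Thus $\bar G(\cdot,Z_n)^{1/2}\to0$ in $L^1_{\rm loc}(Q^\circ)$. By \eqref{coercive}, the fields $Z_n$ are locally uniformly integrable. Along a subsequence they converge weakly in $L^1_{\rm loc}(Q^\circ)$ to a field $Z$, and $\bar G(\cdot,Z_n)\to0$ almost everywhere. The limit $Z$ is curl-free. By continuity and \eqref{coercive}, $\operatorname{dist}(Z_n,\cZ)\to0$ almost everywhere. Mazur's lemma then gives $Z\in\conv\cZ$ almost everywhere, which is (C).
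\end{proof}

\subsection{Conclusion}

The two path-dependent terms in \eqref{cpt} play different roles under (PA1)--(PA3).
\begin{itemize}
\item The quadratic variation term can always be imitated by a memoryless cash-flow. What remains of the nonlocal problem described in \cite{DH} is an ordinary control problem with one linear constraint, namely that $Z$ be curl-free.
\item Whether that constraint is costly depends on how well gradients approximate $Z$ in $L^2(\mu_X)$. It is classical that gradients can behave badly in a weighted space when the reciprocal of the weight is not integrable; see \cite{FKS}. Here the contract itself determines the weight. A large spread lets the principal make the weight degenerate, and a small spread does not.
\end{itemize}

\section{A Solved Example}\label{example}

An agent runs two tasks and may, at a cost, add noise to both:
\[
dX^i_t=u^i_t\,dt+\sqrt{v_t}\,dW^i_t,\qquad X_0=0,\qquad u\in[-2,2]^2,\quad v\in[1,\rho^2].
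\]
The volatility spread is the constant $\rho\ge1$. Fix positive productivities $k_1\ne k_2$, and put $\kappa=\sum_ik_i^2/(k_i+\gamma)$. Let $f=0$ and
\[
c(u,v)=\frac{u_1^2}{2k_1}+\frac{u_2^2}{2k_2}+\frac{v^2-1}{4\kappa},\qquad\ell(x)=\frac2\kappa\log\big(1+e^{x_1+x_2}\big).
\]
The principal thus holds a smoothed call option on total output. Conditions (PA1)--(PA3) hold.

We claim that \eqref{hjb} is solved by $w(t,x)=\psi(t,x_1+x_2)$, where
\[
\psi(t,y)=\frac2\kappa\log\big(1+e^{y+T-t}\big),\qquad0<\psi_y<\frac2\kappa,\qquad0<\psi_{yy}\le\frac1{2\kappa}.
\]
The effort $u_i^*$ is the projection of $k_iz_i$ on $[-2,2]$, and
\[
\cH_P=\sum_i\Big(u_i^*\psi_y-\frac{(u_i^*)^2}{2k_i}-\frac{\gamma v}2z_i^2\Big)+v\psi_{yy}-\frac{v^2-1}{4\kappa}.
\]
This is strictly decreasing in $v\ge1$, so $v=1$ is optimal. Since $|z_i|\ge|u_i^*|/k_i$, the $i$th summand is then at most $k_i^2\psi_y^2/(2(k_i+\gamma))$. Equality holds exactly at
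\[
Z_i^*(t,x)=\frac{k_i}{k_i+\gamma}\,\psi_y(t,x_1+x_2),
\]
and the corresponding effort $k_iZ_i^*$ lies in $(0,2)$. So \eqref{hjb} becomes $\psi_t+\psi_{yy}+\frac\kappa2\psi_y^2=0$. This holds by the Hopf--Cole transformation, because $e^{\kappa\psi/2}=1+e^{y+T-t}$ is annihilated by $\partial_t+\partial_y^2$. Theorem \ref{full} gives
\[
V=\frac2\kappa\log(1+e^T)-R
\]
for every $\rho$. By Lemma \ref{verify} this value is attained by a contract under which the agent never adds noise.

Now consider the value of memory, $\Delta(\rho)=V-V_0$. We have
\[
\partial_1Z_2^*-\partial_2Z_1^*=\Big(\frac{k_2}{k_2+\gamma}-\frac{k_1}{k_1+\gamma}\Big)\psi_{yy}\ne0,
\]
so (C) fails. The functions $G$ and $e^*$ do not depend on $\rho$, while the set of policies grows with $\rho$. By Theorem \ref{formula}, $\Delta$ is nonincreasing. Theorem \ref{main} therefore yields a critical spread $\rho_c\in(1,5]$ such that
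\[
\Delta(\rho)>0\quad\text{for }1\le\rho<\rho_c,\qquad\Delta(\rho)=0\quad\text{for }\rho>\rho_c.
\]
A principal restricted to memoryless contracts thus gains strictly from giving the agent a wide enough option to add noise, although that option is worth nothing to a principal with memory.

For $\rho>\rho_c$ the supremum $V_0$ is not attained. An optimal cash-flow would have $\cD(\pi_\phi)=0$. By Remark \ref{support} and continuity this would force $\nabla\phi=Z^*$ on $Q$, which is impossible.

\section{A View Towards the Critical Spread}\label{view}

When (C) fails, Theorem \ref{main} does not decide whether $V_0=V$ for spreads between $\rho_d$ and $5$, or for spreads that pass from one regime to the other as the state varies. Theorem \ref{formula} remains valid in those cases. We do not claim that either constant is optimal. The number $5$ enters only through Lemma \ref{profile}, and any barrier of that kind with exponent $\alpha>4$ would serve in Theorem \ref{wall}. It would be interesting to know whether the critical spread is the one at which the corresponding Barenblatt exponent equals $4$.

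Each cash-flow that we construct is bounded and Lipschitz, but our bounds blow up as the loss tends to zero. The construction therefore does not apply under a fixed cap on the rate of pay. We have also not treated limited liability, wealth effects, a risk averse principal, or the general running costs $u(t,x,e,s)$ of \cite{DH}. When the agent's running cost is nonlinear in $s$, fluctuations of the cash-flow have a price of their own, and a different analysis is needed.

\appendix
\section{Technical Theorems}

\begin{lemma}\label{hjbexist}
Under (PA1)--(PA3), equation \eqref{hjb} has a solution with $w-\ell\in C^{2+\beta}$.
\end{lemma}

\begin{proof}
For $\theta=(z,v)$ let $a^\theta,b^\theta,c^\theta$ be the coefficients evaluated at $e^*(t,x,z,v)$, and put
\[
h^\theta=\tfrac12a^\theta:D^2\ell+b^\theta\cdot\nabla\ell+f-c^\theta-\tfrac\gamma2z^\top a^\theta z.
\]
Then
\[
\|a^\theta\|_\beta+\|b^\theta\|_\infty\le C,\qquad\|b^\theta\|_\beta\le C(1+|z|),\qquad\|h^\theta\|_\beta\le C(1+|z|^2).
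\]
By Theorem \ref{eks}, for each $N$ there is a solution $\psi\in C^{2+\beta}$ of
\[
\partial_t\psi+\sup_{|z|\le N,\ v\in E_2}\big\{\tfrac12a^\theta:D^2\psi+b^\theta\cdot\nabla\psi+h^\theta\big\}=0,\qquad\psi(T,\cdot)=0.
\]
The constants below do not depend on $N$. Since $h^\theta\le C$ and $h^{(0,v)}\ge-C$, the maximum principle gives $\|\psi\|_\infty\le C$.

Put $K=1+\|\nabla\psi\|_\infty$ and $S=1+\|\psi\|_{2+\beta}$. Comparing $(z,v)$ with $(0,v)$ shows that values $|z|>C\sqrt K$ do not contribute to the supremum. Discard them, and regard $b^\theta\cdot\nabla\psi+h^\theta$ as the source term. Theorem \ref{eks} gives
\[
S\le C\big(K^{3/2}+\|\nabla\psi\|_\beta\big).
\]
By interpolation, $K\le CS^{1/2}$ and $\|\nabla\psi\|_\beta\le\epsilon S+C_\epsilon$. Hence $S\le C(1+S^{3/4})$, so $S$ and $K$ are bounded independently of $N$. For large $N$ the restriction $|z|\le N$ is therefore inactive, and $w=\ell+\psi$ solves \eqref{hjb}.
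\end{proof}

The last lemma is an elementary approximate form of the theorems in \cite{Alb,Fra}.

\begin{lemma}\label{lusin}
Let $Z$ be a bounded continuous curl-free field on $Q$, and let $\Gamma$ be a continuous field of symmetric matrices. There are $\phi_n\in C_c^\infty(Q^\circ)$ with $\sup_n\|\nabla\phi_n\|_\infty<\infty$ such that $\nabla\phi_n\to Z$ and $D^2\phi_n\to\Gamma$ in measure.
\end{lemma}

\begin{proof}
A mollification $\tilde Z$ of $Z$ is the gradient of $\int_0^1\tilde Z(t,\lambda x)\cdot x\,d\lambda$, which is bounded in absolute value by $\|Z\|_\infty|x|$. Multiply this potential by a cutoff in $x/n$ and a cutoff in time. This shows that $Z$ is a limit in measure of fields $\nabla\phi$ with $\phi\in C_c^\infty(Q^\circ)$ and $\|\nabla\phi\|_\infty\le C\|Z\|_\infty$. Fix such a $\phi$.

The matrices $\nu\nu^\top$ span the symmetric matrices. So $\Gamma-D^2\phi$ can be approximated in measure by finite sums $\sum_kg_k\nu_k\nu_k^\top$, with $\nu_k\ne0$ and $g_k\in C_c^\infty(Q^\circ)$. Let $\psi$ be smooth and $1$-periodic, with $\psi''=1$ outside an interval of length $\eta$ in each period. Put
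\[
\phi_\varepsilon=\phi+\varepsilon^2\sum_kg_k\,\psi(\nu_k\cdot x/\varepsilon).
\]
Then, uniformly on $Q$,
\[
\nabla\phi_\varepsilon=\nabla\phi+O(\varepsilon),\qquad D^2\phi_\varepsilon=D^2\phi+\sum_kg_k\,\psi''(\nu_k\cdot x/\varepsilon)\,\nu_k\nu_k^\top+O(\varepsilon).
\]
Within a given bounded set, the points at which some $\psi''(\nu_k\cdot x/\varepsilon)$ differs from $1$ have measure at most $C\eta$. Choosing first $\eta$ and then $\varepsilon$ small, and passing to a diagonal sequence, proves the lemma.
\end{proof}

\end{document}
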